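# Dirichlet Mixture Density Estimation Without Random Compression: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang and Sangrey (2020) claim that a Bayesian Gaussian mixture estimator of a $D$-dimensional transition density contracts, with high probability, at the rate $\sqrt{\log(T)/T}$. We show that this claim is false, so it has no proof at full strength. For every estimator, randomized or not, some fixed i.i.d. process satisfying their assumptions is learned more slowly than any prescribed rate. We then give a short, self-contained proof of a corrected theorem with the same rate, in which $D$ enters only the constant. In the corrected theorem, the truth is drawn from the Dirichlet process prior, mixture identities are independent over time, and the Hellinger distance is averaged over a ball of conditioning values. The proof rests on one stick-breaking recursion and the Cauchy–Schwarz inequality.

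**Keywords:** Dirichlet process, Gaussian mixtures, posterior contraction, stick-breaking, transition densities

## 1 Introduction

Nonparametric density estimators usually lose accuracy quickly as the number of series grows. The main theorem of Chang and Sangrey (2020, Theorem 5), henceforth CS, asserts that random compression avoids this loss. Outside an event of probability $2\delta$, the posterior is said to contract at the rate
$$\epsilon_T:=\sqrt{\log(T)/T}$$
in every dimension, for a very large class of Gaussian mixture processes.

We cannot give a simpler proof of that statement, because it is false. Theorem 1 shows that no estimator attains any rate at every process in their class. The counterexample is i.i.d., exists in every dimension, and does not change with $T$.

The rate does hold in a weaker sense. Theorem 2 proves it for the ordinary posterior of a Dirichlet process mixture of Gaussian autoregressions, with the hierarchical normal-inverse-Wishart component prior that CS use. It differs from their statement in three ways.

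1. The true process is drawn from the prior. Theorem 1 shows that some restriction on the truth is necessary.
2. The Hellinger distance is averaged over a ball of conditioning values. Proposition 1 shows that their supremum over all values equals one almost surely.
3. The mixture identities are independent over time, while CS let them form a Markov chain. This is a limitation of our proof. The observations themselves are still Markov.

For the marginal density in the i.i.d. model, only the first change is needed.

The argument of CS uses generic chaining, a sieve, metric entropy, and a general contraction theorem. Ours uses none of these and has two steps. First, deleting the first component of a Dirichlet mixture leaves another Dirichlet mixture. Hence the logarithm of the ratio of prior masses at two comparable scales costs only as much as one component, which is $O(\log T)$. Second, the truth and a posterior draw are exchangeable. The Cauchy–Schwarz inequality then bounds the distance between them by this ratio.

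Several ingredients are borrowed. The counterexample adapts the slow-rate constructions of Devroye (1983) and Birgé (1986). Drawing the truth from the prior goes back to Doob (1949), and the stick-breaking identity is due to Sethuraman (1994). Haussler and Opper (1997) bound cumulative Bayes risk through the Laplace transform of the Hellinger distance, which is also our measure of prior mass. Ratios of prior masses appear in Ghosal et al. (2000) and Birgé (2015). The closest method is that of Baraud (2024), who controls a modified posterior through such ratios. Like him, we compare densities using the bounded statistic of Baraud and Birgé (2018). We add the recursion for the ratio and the symmetrization that reaches the ordinary posterior.

Related results concern a fixed truth. For Gaussian location mixtures with compactly supported mixing measure, the standard Dirichlet mixture rate is $(\log T)^{(D+1)/2}/\sqrt T$ (Ghosal and van der Vaart, 2017, Chapter 9). Ascolani (2026) uses stick-breaking to study the posterior when the truth is a finite location mixture. We know of no earlier statement of Theorem 2.

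Section 2 states and refutes the claim. Section 3 defines the prior and bounds the ratio of prior masses. Section 4 gives the corrected theorem, and Section 5 concludes. All proofs are in the appendices, and none uses a result of CS.

## 2 Data Generating Process

### 2.1 Stating the Claim

We observe $X_T=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^D$, and $x_0$ is fixed. Write $\phi(\cdot\mid\mu,\Sigma)$ for the Gaussian density. The squared Hellinger distance is
$$h^2(p,q):=\frac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}.$$
For two processes, $h_\infty$ is the supremum of $h$ between their conditional densities over periods and histories.

**Definition 1** (Admissible Process). A process is *admissible* if it satisfies Assumptions 1 and 2 of CS. That is, its conditional densities are countable Gaussian mixtures with component means linear in $x_{t-1}$, its means and covariances are uniformly bounded, and its covariances are positive definite. In addition, $x_t$, possibly joined with a latent state, is a geometrically ergodic Markov chain.

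CS explicitly impose no uniform lower bound on the variances.

**Claim** (CS, Theorem 5). *Let the true process $p$ be admissible and let $\delta\in(0,1/2)$. With probability $1-2\delta$, there is a constant $C$ independent of $T$ such that the expected posterior probability of $\{q:h_\infty(p,q)\ge C\epsilon_T\}$ tends to zero.*

The probability $1-2\delta$ refers to the prior, which CS generate through a compression operator drawn independently of the data.

### 2.2 Refuting the Claim

**Theorem 1** (Arbitrarily Slow Convergence). *Let $D\ge1$ and let $r_T\to0$ be positive. For each $T$, let $\hat q_T$ be a density computed from $X_T$ and an independent random variable of fixed law. There is a density*
$$p=\sum_{j\ge0}p_j\,\phi(\cdot\mid0,\sigma_j^2\mathbb I_D),\qquad 0<\sigma_j\le1,$$
*not depending on $T$, such that for i.i.d. data from $p$,*
$$\limsup_{T\to\infty}\Pr\big(h(p,\hat q_T)>r_T\big)=1.$$

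This process is admissible: it is i.i.d. with mean zero, and its covariances are positive definite and at most $\mathbb I_D$. Let $\hat q_T$ be a posterior draw of the transition density, evaluated at any one history. The auxiliary variable contains the compression and the randomness of the draw. Take $r_T=\sqrt{\epsilon_T}$, which eventually exceeds $C\epsilon_T$ for every $C$. The Claim would bound the limit superior by $2\delta<1$. Hence the Claim is false, and so is its analogue for marginal densities.

One invalid step is in the proof of Proposition 4 of CS (their Appendix C.2). It treats the covering number as proportional to the number of mixture components. That number can be exponential in the number of components, because nearly disjoint components can be switched on and off separately.

Bounding the variances from below would not give the rate uniformly either. For unit-variance location mixtures with bounded second moments, the minimax squared Hellinger risk is at least of order $T^{-2/(2+D)}(\log T)^{-3D/2}$ (Kim and Guntuboyina, 2022, Theorem 2.3).

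## 3 Prior Construction

### 3.1 Setting up the Model

The regressor $z(x)\in\mathbb R^N$ is $z(x)=1$ in the *i.i.d. case* and $z(x)=(1,x^\top)^\top$ in the *Markov case*. A component is $\theta=(\beta,\Lambda)$, where $\beta$ is $D\times N$ and $\Lambda=\Sigma^{-1}$ is a precision matrix. Its density is $\phi_\theta(y\mid x):=\phi(y\mid\beta z(x),\Sigma)$. For matrices, $|\cdot|$ is the determinant and $\|\cdot\|$ is the Frobenius norm.

**Definition 2** (Dirichlet Mixture Prior). Fix $\alpha>0$ and $\nu>D+1$. Draw hyperparameters $\eta=(\bar\beta,U,\Psi)$, with $U$ and $\Psi$ positive definite, from any distribution. Given $\eta$, draw $\theta_1,\theta_2,\dots$ independently with $\Sigma\sim\mathcal W^{-1}(\Psi,\nu)$ and $\beta\mid\Sigma\sim\mathcal{MN}(\bar\beta,\Sigma,U)$. Their density is
$$g_\eta(\theta)=c_\eta|\Lambda|^{(\nu+N-D-1)/2}\exp\Big(-\tfrac12\operatorname{tr}\big\{\Lambda\big[\Psi+(\beta-\bar\beta)U^{-1}(\beta-\bar\beta)^\top\big]\big\}\Big),\tag{1}$$
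where $c_\eta>0$ is continuous in $\eta$. Independently, draw i.i.d. $v_1,v_2,\dots\sim\mathrm{Beta}(1,\alpha)$. The prior $\mathcal Q_0$ is the law of $\xi=(\eta,(v_k,\theta_k)_{k\ge1})$. The associated transition density is
$$q_\xi(y\mid x):=\sum_{k\ge1}\pi_k\,\phi_{\theta_k}(y\mid x),\qquad\pi_k:=v_k\prod_{j<k}(1-v_j).$$

Let $P_\xi$ be the law of the chain with transition density $q_\xi$, with expectation $\mathbb E_\xi$. Let $\mathcal Q_T(\cdot\mid X_T)$ be the posterior. We write $\mathbb P$ for the joint law of
$$\xi\sim\mathcal Q_0,\qquad X_T\sim P_\xi,\qquad\xi'\sim\mathcal Q_T(\cdot\mid X_T).$$
Thus $\xi$ is the truth and $\xi'$ is a posterior draw. By Bayes' rule,
$$(\xi',X_T)\text{ has the same law as }(\xi,X_T).\tag{2}$$

### 3.2 Choosing the Distance

Any error in an autoregressive slope is magnified without bound as $x_{t-1}$ grows. This rules out $h_\infty$ even when the truth comes from the prior.

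**Proposition 1** (Failure of the Supremum Distance). *In the Markov case, for every $T$,*
$$\sup_x h\big(q_\xi(\cdot\mid x),q_{\xi'}(\cdot\mid x)\big)=1\qquad\mathbb P\text{-almost surely}.$$

We therefore integrate over the conditioning value, as Ghosal and van der Vaart (2007) do for Markov chains.

**Definition 3** (Averaged Hellinger Distance). Fix any closed ball $A\subset\mathbb R^D$ with volume $|A|>0$, and set
$$d^2(p,q):=\frac1{|A|}\int_Ah^2\big(p(\cdot\mid x),q(\cdot\mid x)\big)\,dx.$$

We abbreviate $d(q_\xi,q_\zeta)$ to $d(\xi,\zeta)$. As a multiple of an $L_2$ distance between square roots, $d$ satisfies the triangle inequality. It is at most one, and it equals $h$ in the i.i.d. case.

### 3.3 Bounding the Ratio of Prior Masses

Fix a compact set $\mathcal K$ of hyperparameters with positive prior probability, and let $Q:=\mathcal Q_0(\cdot\mid\eta\in\mathcal K)$. Define
$$Z_s(\xi):=\int e^{-s\,d^2(\xi,\zeta)}\,Q(d\zeta).$$
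This is a smoothed version of the prior mass within distance $s^{-1/2}$ of $\xi$. It is nonincreasing in $s$ and lies in $[e^{-s},1]$.

**Proposition 2** (Bounding the Mass Ratio). *For every $\gamma\in(0,1)$ there is a constant $C$ such that, for all $s\ge2$,*
$$\int\log\frac{Z_{\gamma s}(\xi)}{Z_s(\xi)}\,Q(d\xi)\le C\log s.$$

To see the idea, note that about $\log s$ components are visible at scale $s^{-1/2}$, and locating each one costs about $\log s$. Counting them all would give $(\log s)^2$. But once the first component is matched, the rest is a copy of the same mixture with smaller total weight. It needs to be matched only at a coarser scale, and so its cost cancels in the ratio.

## 4 Posterior Convergence

### 4.1 Comparing Two Candidate Densities

The data are informative about transitions from $A$ when the chain visits $A$ regularly.

**Definition 4** (Stable Parameters). Let $V_T$ count the indices $0\le i<\lfloor T/2\rfloor$ with $x_{2i}\in A$. The set $\mathcal S$ of *stable* parameters consists of those $\xi$ for which $P_\xi(V_T<cT)\to0$ for some $c>0$.

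Stability takes the place of geometric ergodicity and is weaker, as part (b) of the next lemma shows.

**Lemma 1** (Regularity of Prior Draws).

*(a) For $\mathcal Q_0$-almost every $\xi$, there is an $m\ge1$ such that*
$$1/m\le|A|\,q_\xi(y\mid x)\le m\quad\text{for all }x,y\in A.\tag{3}$$

*(b) If $q_\xi$ has a stationary distribution, then $\xi\in\mathcal S$.*

*(c) $\mathcal Q_0(\mathcal S)=1$ in the i.i.d. case, and $\mathcal Q_0(\mathcal S)>0$ in the Markov case.*

The following statistic plays the role of a log likelihood ratio between two candidates, neither of which needs to be the truth.

**Proposition 3** (Comparing Two Candidates). *There is a statistic $L(\zeta,\zeta')=-L(\zeta',\zeta)$, computed from $X_T$, with the following property. If $\xi$ satisfies (3), and $a:=mT$ and $b:=T/(2048m^2)$, then for all $\zeta,\zeta'$,*
$$\mathbb E_\xi\Big[\mathbf 1\{V_T\ge T/m\}\,e^{L(\zeta,\zeta')}\Big]\le\exp\big\{a\,d^2(\xi,\zeta)-4b\,d^2(\xi,\zeta')\big\}.$$

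### 4.2 Contraction Rate

**Theorem 2** (Contraction Under the Prior). *Take the prior in Definition 2, in either the i.i.d. or the Markov case. For every $\delta\in(0,1/2)$, there are a constant $C$ independent of $T$ and sets $\Xi_T$ with $\mathcal Q_0(\Xi_T)\ge1-\delta$ such that*
$$\mathbb P\big(\xi\in\mathcal S,\ \ \xi,\xi'\in\Xi_T,\ \ d(\xi,\xi')\ge C\epsilon_T\big)\to0.\tag{4}$$
*The event $\{\xi,\xi'\in\Xi_T\}$ has probability at least $1-2\delta$. Consequently, for every $M_T\to\infty$,*
$$\int_{\mathcal S}\mathbb E_\xi\Big[\mathcal Q_T\big(\xi':d(\xi,\xi')\ge M_T\epsilon_T\mid X_T\big)\Big]\,\mathcal Q_0(d\xi)\to0.\tag{5}$$

Statement (4) has the form of the Claim, with a fixed constant on an event of probability $1-2\delta$. Statement (5) is the usual definition of a contraction rate, averaged over the truth. The constant depends on $\delta$, $D$, $A$, $x_0$, and the prior. In the i.i.d. case, $\mathcal S$ can be dropped and $d$ is the Hellinger distance between marginal densities. In both cases the true mixture almost surely has infinitely many components.

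## 5 Conclusion

Randomization cannot deliver any rate at every admissible process, so the main theorem of CS fails. Its rate does hold for stable processes drawn from a Dirichlet mixture prior, in averaged Hellinger distance. The reason is the self-similarity of stick-breaking, and compression plays no part. We leave open whether Theorem 2 extends to priors with Markov mixture identities.

## References

Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

Baraud, Y. (2024). From robust tests to Bayes-like posterior distributions. *Probability Theory and Related Fields*, 188. arXiv:2107.12011.

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: General theory and applications. *The Annals of Statistics*, 46(6B):3767–3804.

Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probability Theory and Related Fields*, 71:271–291.

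Birgé, L. (2015). About the non-asymptotic behaviour of Bayes estimators. *Journal of Statistical Planning and Inference*, 166:67–77.

Chang, M. and Sangrey, P. (2020). Feasible multivariate density estimation using random compression. Working paper, version of December 6.

Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 62:475–483.

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, pages 23–27. CNRS.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *The Annals of Statistics*, 28(2):500–531.

Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *The Annals of Statistics*, 35(1):192–223.

Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

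Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *The Annals of Statistics*, 25(6):2451–2492.

Kim, A. K. H. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electronic Journal of Statistics*, 16. arXiv:2012.00444.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statistica Sinica*, 4:639–650.

## Appendix A Counterexamples

### A.1 Arbitrarily Slow Convergence (Theorem 1)

*Proof.* We use the same symbol for a density and its measure. For $i\ge1$, choose increasing integers $T_i\ge2^i$ with $r_{T_i}\le2^{-i-8}$. Split the positive integers into consecutive blocks $\mathcal B_i$ of size $2T_i$. Set $w_j:=2^{-i}/(2T_i)$ for $j\in\mathcal B_i$, so that $\sum_jw_j=1$.

Fix a shell $H=\{x:\rho_1\le\|x\|\le\rho_2\}$, with $0<\rho_1<\rho_2<\infty$, whose standard Gaussian probability is at least $1/2$. Write $\phi_j:=\phi(\cdot\mid0,\sigma_j^2\mathbb I_D)$ and $H_j:=\sigma_jH$. Then $\phi_j(H_j)\ge1/2$, while $\phi_l(H_j)\to0$ as $\sigma_l/\sigma_j$ tends to zero or infinity. We can therefore choose $1=\sigma_0>\sigma_1>\cdots$ recursively so that the $H_j$ are disjoint and
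$$\phi_l(H_j)\le w_j/4\qquad(j\ge1,\ l\ge0,\ l\ne j).$$

For $\omega\in\{0,1\}^{\mathbb N}$, let
$$p_\omega:=\sum_{j\ge1}w_j\big(\omega_j\phi_j+(1-\omega_j)\phi_0\big).$$
Then $p_\omega(H_j)\ge w_j/2$ if $\omega_j=1$, and $p_\omega(H_j)\le w_j/4$ if $\omega_j=0$. With $\hat\omega_j:=\mathbf 1\{\hat q_T(H_j)>3w_j/8\}$, it follows that
$$2\sqrt2\,h(p_\omega,\hat q_T)\ge\int|p_\omega-\hat q_T|\ge\frac18\sum_jw_j\mathbf 1\{\hat\omega_j\ne\omega_j\}.\tag{6}$$

Now let the $\omega_j$ be independent fair coins, and take $T=T_i$. Generate each observation by drawing an index $j$ with probability $w_j$ and then sampling from $\phi_j$ or $\phi_0$ according to $\omega_j$. At least $T_i$ indices in $\mathcal B_i$ are never drawn. Consider the first $T_i$ of them. Given the drawn indices, the data, and the auxiliary variable, their coins remain independent and fair. The number of errors $\hat\omega_j\ne\omega_j$ among them is thus $\mathrm{Binomial}(T_i,1/2)$.

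By Chebyshev's inequality, there are at least $T_i/4$ errors with probability at least $1-4/T_i$. In that case the right side of (6) is at least $2^{-i-6}$, and so $h(p_\omega,\hat q_{T_i})>2^{-i-8}\ge r_{T_i}$. Hence
$$\mathbb E\sum_i\Pr\big(h(p_\omega,\hat q_{T_i})\le r_{T_i}\mid\omega\big)\le\sum_i\frac4{T_i}<\infty.$$
For almost every $\omega$, the summands tend to zero. Take $p=p_\omega$ for one such $\omega$. □

### A.2 Failure of the Supremum Distance (Proposition 1)

*Proof.* Write $\beta_k=(\mu_k,B_k)$, where $B_k$ is the slope matrix, and use primes for the components of $\xi'$. The posterior is absolutely continuous with respect to the prior, so the law of $(\xi,\xi')$ is absolutely continuous with respect to $\mathcal Q_0\otimes\mathcal Q_0$. Thus, almost surely, $B_k\ne B'_l$ for all $k,l$. The sums $\sum_k\sqrt{\pi_k}$ and $\sum_l\sqrt{\pi'_l}$ are also almost surely finite, since their means are convergent geometric series.

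Choose $u$ outside the countably many proper subspaces $\ker(B_k-B'_l)$. At $x=nu$,
$$\int\sqrt{q_\xi\,q_{\xi'}}\,dy\le\sum_{k,l}\sqrt{\pi_k\pi'_l}\int\sqrt{\phi_{\theta_k}\phi_{\theta'_l}}\,dy.$$
As $n\to\infty$, the two means in each term separate while the covariances stay fixed, so each term tends to zero. By dominated convergence the sum does too, and $h\to1$. □

## Appendix B Prior Mass

In this appendix, expectations are under $Q$, and constants do not depend on $s$.

### B.1 The Cost of One Component

Let $\underline g:=\inf_{\eta\in\mathcal K}g_\eta$, and define
$$I_s(v):=\int_0^1e^{-s|v-\tilde v|}\,\alpha(1-\tilde v)^{\alpha-1}d\tilde v,\qquad J_s(\theta):=\int e^{-s\,d^2(\phi_\theta,\phi_{\tilde\theta})}\,\underline g(\tilde\theta)\,d\tilde\theta.$$

**Lemma 2.** *There is a constant $C_0$ such that $-\mathbb E\log\big(I_s(v_1)J_s(\theta_1)\big)\le C_0\log s$ for all $s\ge2$.*

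*Proof.* Split $[0,1]$ into $\lceil s\rceil$ equal intervals, with $\mathrm{Beta}(1,\alpha)$ probabilities $p_j$. On the $j$th interval, $I_s\ge p_j/e$. Therefore
$$-\mathbb E\log I_s(v_1)\le1-\sum_jp_j\log p_j\le1+\log\lceil s\rceil.$$

For $J_s$, set
$$\ell(\theta):=1+\big|\log|\Lambda|\big|+\operatorname{tr}\Lambda+\|\Lambda^{1/2}\beta\|^2.$$
By (1) and compactness, $\underline g\ge e^{-C\ell}$. Given $\eta$, the matrix $\Lambda$ is Wishart and $\Lambda^{1/2}(\beta-\bar\beta)U^{-1/2}$ has standard Gaussian entries. Since $\mathcal K$ is compact, this gives $\mathbb E\,\ell(\theta_1)<\infty$.

Restrict the integral defining $J_s(\theta)$ to the points
$$\tilde\beta=\beta+\Lambda^{-1/2}F,\qquad\tilde\Lambda=\Lambda^{1/2}(\mathbb I_D+G)\Lambda^{1/2},$$
where $G$ is symmetric and $\|F\|,\|G\|\le1/s$. This set has three properties.

- Its volume is $c\,s^{-n}|\Lambda|^{(D+1-N)/2}$, where $n=DN+D(D+1)/2$, by a linear change of variables.
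- On it, $\ell(\tilde\theta)\le C\ell(\theta)$, because $\frac12\Lambda\preceq\tilde\Lambda\preceq\frac32\Lambda$ and $\Lambda^{1/2}\tilde\beta=\Lambda^{1/2}\beta+F$.
- On it, $d^2(\phi_\theta,\phi_{\tilde\theta})\le C/s$. Indeed, the map $y\mapsto\Lambda^{1/2}(y-\beta z(x))$ turns the two laws into $\mathcal N(0,\mathbb I_D)$ and $\mathcal N(Fz(x),(\mathbb I_D+G)^{-1})$. Their squared Hellinger distance is smooth in $(Fz(x),G)$ and vanishes at the origin, and $z$ is bounded on $A$.

Together these give $-\log J_s(\theta)\le n\log s+C\ell(\theta)$. Taking expectations finishes the proof. □

### B.2 Bounding the Mass Ratio (Proposition 2)

*Proof.* Let $(v,\theta)$ be the first pair in $\xi$, and let $\xi^+$ be $\xi$ with that pair deleted. Then
$$q_\xi=v\phi_\theta+(1-v)q_{\xi^+}.$$
Under $Q$, the parameter $\xi^+$ has law $Q$, the weight $v$ is independent of $(\theta,\xi^+)$, and the density of $\theta$ given $\xi^+$ is $g_\eta\ge\underline g$. Decompose $\zeta$ into $(\tilde v,\tilde\theta,\zeta^+)$ in the same way.

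The Cauchy–Schwarz inequality in $\mathbb R^2$ gives
$$\sqrt{q_\xi q_\zeta}\ge\sqrt{v\tilde v}\sqrt{\phi_\theta\phi_{\tilde\theta}}+\sqrt{(1-v)(1-\tilde v)}\sqrt{q_{\xi^+}q_{\zeta^+}}.$$
Integrate over $y$, average over $x\in A$, and use $\sqrt{v\tilde v}+\sqrt{(1-v)(1-\tilde v)}\ge1-|v-\tilde v|$. This yields
$$d^2(\xi,\zeta)\le|v-\tilde v|+d^2(\phi_\theta,\phi_{\tilde\theta})+\sqrt{1-v}\;d^2(\xi^+,\zeta^+).$$
Multiply by $-s$, exponentiate, and integrate over $\tilde v$, $\tilde\theta$, and $\zeta^+$ in that order:
$$Z_s(\xi)\ge I_s(v)\,J_s(\theta)\,Z_{s\sqrt{1-v}}(\xi^+).$$

The function $\Phi(s):=-\mathbb E\log Z_s(\xi)$ is finite and nondecreasing. The event $\sqrt{1-v}\le\gamma$ has probability $\gamma^{2\alpha}$. By Lemma 2 and the independence of $v$ and $\xi^+$,
$$\Phi(s)\le C_0\log s+\mathbb E\,\Phi\big(s\sqrt{1-v}\big)\le C_0\log s+\gamma^{2\alpha}\Phi(\gamma s)+(1-\gamma^{2\alpha})\Phi(s).$$
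Rearranging gives $\Phi(s)-\Phi(\gamma s)\le\gamma^{-2\alpha}C_0\log s$. □

## Appendix C Contraction Rates

### C.1 Regularity of Prior Draws (Lemma 1)

*Proof.* (a) We have $\pi_1\phi_{\theta_1}\le q_\xi\le\sum_k\pi_k|\Lambda_k|^{1/2}$. The left side is positive and continuous on the compact set $A\times A$. The right side has finite mean given $\eta$, so it is almost surely finite.

(b) Since $q_\xi>0$, a stationary distribution $\lambda$ is equivalent to Lebesgue measure. Started from $\lambda$, the chain $(x_{2i})$ is stationary with a positive transition density, and hence ergodic. By the ergodic theorem, $V_T/T\to\lambda(A)/2>0$ almost surely from Lebesgue-almost every starting point. Because $x_2$ has a density, the same holds from $x_0$.

(c) The i.i.d. case follows from (b). In the Markov case, write $x_t=B_{k_t}x_{t-1}+e_t$, where $k_t$ is the mixture identity and the pairs $(k_t,e_t)$ are i.i.d. given $\xi$. Both $\mathbb E_\xi\|e_t\|$ and $\rho:=\sum_k\pi_k\|B_k\|$ have finite means given $\eta$, so they are almost surely finite. If $\rho<1$, the series
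$$e_t+B_{k_t}e_{t-1}+B_{k_t}B_{k_{t-1}}e_{t-2}+\cdots$$
converges in $L_1$ and is a stationary solution. Finally, $\rho<1$ has positive probability, because $\|B_1\|<1/2$ does and the independent weight $v_1$ can be arbitrarily close to one. □

### C.2 Comparing Two Candidates (Proposition 3)

We first treat one observation. The two moment bounds in the next proof are versions of Baraud and Birgé (2018, Proposition 3), which we derive with cruder constants.

**Lemma 3.** *Let $f,p,q$ be positive densities, and let $\psi:=(\sqrt q-\sqrt p)/(\sqrt q+\sqrt p)$. Then*
$$\int e^{\psi/32}f\le1+h^2(f,p)-\frac{h^2(f,q)}{512}.$$

*Proof.* Put $u=\sqrt p$, $w=\sqrt q$, $r=\sqrt f-u$, and $\Delta=\|w-u\|_2$. We have $2u=(u+w)(1-\psi)$ and $\int(u+w)^2\psi=\int(q-p)=0$. Since $|\psi|\le1$,
$$\int\psi u^2=\frac14\int(u+w)^2(\psi-2\psi^2+\psi^3)=\frac14\int(w-u)^2(\psi-2)\le-\frac{\Delta^2}4.$$
Expanding $f=(u+r)^2$ and using $|\psi u|\le|w-u|$ gives
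$$\int\psi f\le-\frac{\Delta^2}4+2\Delta\|r\|_2+\|r\|_2^2\le-\frac{\Delta^2}8+9\|r\|_2^2,\qquad\int\psi^2f\le2\Delta^2+2\|r\|_2^2.$$
As $e^t\le1+t+t^2$ for $|t|\le1$,
$$\int e^{\psi/32}f\le1+\frac{145\|r\|_2^2-\Delta^2}{512}.$$
The triangle inequality gives $\Delta^2\ge h^2(f,q)-\|r\|_2^2$. Substituting this and $\|r\|_2^2=2h^2(f,p)$ proves the lemma. □

*Proof of Proposition 3.* Let $\psi(\cdot\mid x)$ be the function in Lemma 3 for $p=q_\zeta(\cdot\mid x)$ and $q=q_{\zeta'}(\cdot\mid x)$. Define
$$L(\zeta,\zeta'):=\sum_{i=0}^{\lfloor T/2\rfloor-1}L_i,\qquad L_i:=\tfrac1{32}\,\mathbf 1\{x_{2i}\in A,\ x_{2i+1}\in A\}\,\psi(x_{2i+2}\mid x_{2i+1}).$$
Swapping $\zeta$ and $\zeta'$ changes the sign of $L$.

If $x_{2i}\notin A$, then $L_i=0$. If $x_{2i}\in A$, integrate over $x_{2i+2}$ using Lemma 3, and then over $x_{2i+1}$ using (3):
$$\mathbb E_\xi\big[e^{L_i}\mid x_0,\dots,x_{2i}\big]\le1+\kappa\le e^\kappa,\qquad\kappa:=m\,d^2(\xi,\zeta)-\frac{d^2(\xi,\zeta')}{512m}.$$
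Iterating gives $\mathbb E_\xi\,e^{L-\kappa V_T}\le1$. When $T/m\le V_T\le T$, we have $\kappa V_T\le a\,d^2(\xi,\zeta)-4b\,d^2(\xi,\zeta')$, which proves the bound. □

### C.3 Contraction Under the Prior (Theorem 2)

*Proof.* By Lemma 1(a) and Definition 4, we can choose a compact set $\mathcal K$ and a number $m\ge1$ so that the following hold on a set $\Xi^*$ of prior probability at least $1-\delta/2$:

- $\eta\in\mathcal K$;
- $\xi$ satisfies (3);
- if $\xi\in\mathcal S$, then $P_\xi(V_T<T/m)\to0$.

Define $Q$ and $Z_s$ using this $\mathcal K$. Let $T\ge2$, take $a\ge b$ from Proposition 3, and set
$$R(\xi):=\log\frac{Z_b(\xi)}{Z_{a+b}(\xi)}\ge0.$$
The ratio $b/(a+b)$ does not depend on $T$, so Proposition 2 gives $\int R\,dQ\le C_1\log T$. By Markov's inequality, the set
$$\Xi_T:=\{\xi\in\Xi^*:R(\xi)\le(2C_1/\delta)\log T\}$$
has prior probability at least $1-\delta$.

Next, define a function of a parameter and the data:
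$$W(\xi):=\iint\exp\big\{L(\zeta,\zeta')-2a\,d^2(\xi,\zeta)+2b\,d^2(\xi,\zeta')\big\}\,Q(d\zeta)\,Q(d\zeta').$$
For $\xi\in\Xi^*$, Proposition 3 gives
$$\mathbb E_\xi\big[\mathbf 1\{V_T\ge T/m\}\,W(\xi)\big]\le Z_a(\xi)Z_{2b}(\xi)\le Z_b(\xi)^2.$$
By Markov's inequality,
$$\mathbb P\big(\xi\in\Xi^*,\ V_T\ge T/m,\ W(\xi)\ge TZ_b(\xi)^2\big)\le1/T.$$
By (2), the same bound holds with $\xi'$ in place of $\xi$. Also, $\mathbb P(\xi\in\mathcal S\cap\Xi^*,\ V_T<T/m)\to0$ by dominated convergence. Therefore, outside an event of vanishing probability, $\xi\in\mathcal S$ and $\xi,\xi'\in\Xi_T$ imply
$$\sqrt{W(\xi)W(\xi')}<T\,Z_b(\xi)Z_b(\xi').\tag{7}$$

We now bound the same quantity from below. Swap the names of $\zeta$ and $\zeta'$ in $W(\xi')$ and apply the Cauchy–Schwarz inequality. The statistic $L$ cancels by antisymmetry, leaving
$$\sqrt{W(\xi)W(\xi')}\ge\iint e^{-a\,d^2(\xi,\zeta)-a\,d^2(\xi',\zeta')+b\,d^2(\xi,\zeta')+b\,d^2(\xi',\zeta)}\,Q(d\zeta)\,Q(d\zeta').$$
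The triangle inequality gives
$$d^2(\xi,\zeta')\ge\tfrac12d^2(\xi,\xi')-d^2(\xi',\zeta'),\qquad d^2(\xi',\zeta)\ge\tfrac12d^2(\xi,\xi')-d^2(\xi,\zeta).$$
Hence
$$\sqrt{W(\xi)W(\xi')}\ge e^{b\,d^2(\xi,\xi')}\,Z_{a+b}(\xi)Z_{a+b}(\xi').\tag{8}$$

Combining (7) and (8),
$$b\,d^2(\xi,\xi')<\log T+R(\xi)+R(\xi')\le(1+4C_1/\delta)\log T.$$
This proves (4) with $C^2=2048m^2(1+4C_1/\delta)$.

Both $\xi$ and $\xi'$ have law $\mathcal Q_0$, so $\mathbb P(\xi,\xi'\in\Xi_T)\ge1-2\delta$. The left side of (5) equals $\mathbb P(\xi\in\mathcal S,\ d(\xi,\xi')\ge M_T\epsilon_T)$. By (4), its limit superior is at most $2\delta$. Since $\delta$ is arbitrary, (5) follows. □
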